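# Convergent Gradient Lifts of Nonlinear Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— On an irreversible Markov chain, temporal difference (TD) learning with a nonlinear approximator can cycle forever. We show that this failure can be removed by changing only the parameterization, keeping the function class and the TD fixed points. We consider analytic approximators on a smooth compact convex set, with at least three parameters, a full-rank Jacobian, and one parameter that enters linearly. We construct additional parameters and a fixed metric under which TD is an exact sub-Riemannian gradient flow. For every chain, every discount factor, and almost every reward for which the original dynamics points into the parameter set, all lifted trajectories converge to TD fixed points. The projected, sampled TD(0) iterates converge almost surely. No bound on the irreversibility is needed, and the lift depends on neither the chain nor the reward. For $n$ states it uses $n(n-1)/2$ additional parameters, or just one if the irreversible part is known up to a scalar. The result covers tanh networks with any positive weight decay toward a generic anchor. It is an existence theorem and gives no rate.**

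## I. Introduction

We study policy evaluation for a Markov reward process with $n$ states, an irreducible transition matrix $P$, stationary distribution $\mu$, and discount factor $\gamma\in(0,1)$. If $R$ is the vector of expected rewards, the value function is $V^*=(I-\gamma P)^{-1}R$. For an approximator $V(\theta)\in\mathbb R^n$ with $\theta\in\mathbb R^m$, the mean dynamics of TD(0) is

$$\dot\theta=-\omega(\theta),\qquad \omega(\theta):=\nabla V(\theta)^\top A\,(V(\theta)-V^*), \tag{1}$$

where $A=\operatorname{diag}(\mu)(I-\gamma P)$. The zeros of $\omega$ are the *TD fixed points*. The symmetric part of $A$ is positive definite, and its skew-symmetric part vanishes exactly when the chain is reversible.

The dynamics (1) converges for linear $V$ and can diverge for nonlinear $V$ [2]. On a reversible chain it is a gradient flow [3]. On irreversible chains, convergence has been established when the tangent kernel is well conditioned relative to the irreversibility [4], and in the lazy regime, where the model is nearly linear [5]. Gradient TD methods [6] allow general approximators. However, they change the update, and they reach stationary points of an auxiliary objective, which need not be TD fixed points.

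Our starting point is the work of Neshaei Moghaddam and Gharesifard [1]. Writing $A=S+h\Omega$, they seek a change of coordinates that reduces the non-gradient term from order $h$ to order $h^2$. This requires solving a Lie bracket equation. They observe that the equation is determined, so that Gromov's inversion of underdetermined operators does not apply. Their stability result is local, and it requires both a solution of this equation and a small $h$.

This suggests adding unknowns. We allow the new coordinates to have a higher dimension than the old ones, and we ask whether TD can then be made an exact and *convergent* gradient flow for every $h$, without knowledge of the environment. Theorem 2.2 answers this affirmatively, for almost every reward and under the assumptions listed in the abstract. Unlike a change of coordinates, our lift changes the trajectories. It preserves the function class, the fixed points, and the TD rule.

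The proof has three ingredients.

1. The additional parameters record the work done by the irreversible part of (1). This provides a potential, and it forces the additional parameters to grow whenever learning fails to converge.
2. If $\omega$ is not a gradient, then for almost every reward the directions orthogonal to $\omega$ generate all directions by Lie brackets. We use this to build a stabilizing preconditioner for each environment separately.
3. We arrange countably many of these preconditioners in the space of additional parameters, so that TD searches among them by itself.

The second ingredient draws on Carathéodory's accessibility principle, on controllability of diffeomorphisms [7], and on periodic feedback for driftless systems [8]. The third is Mårtensson's idea of universal adaptive stabilization [9]. Here the search must be driven by updates that are linear in the TD error, which the first ingredient makes possible.

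## II. TD(0) and Lifts

Throughout, $m\ge3$ and $B\subset\mathbb R^m$ is compact and convex, with nonempty interior, smooth boundary, and outward unit normal $\nu$. The map $V$ is real analytic near $B$ and satisfies the following.

**(A1)** The Jacobian $\nabla V(\theta)$ has rank $m$ for all $\theta\in B$.

**(A2)** $V$ is affine in its first parameter, that is, $\partial^2V/\partial\theta_1^2=0$.

An output bias or a linear output layer gives (A2). Corollary 4.6 shows how weight decay gives (A1).

Fix linearly independent skew-symmetric matrices $\Omega_1,\dots,\Omega_k$, with $k\geq 1$. An *environment* is a pair $e=(A,V^*)$ with $V^*\in\mathbb R^n$ and

$$A=S+\sum_{j=1}^kh_j\Omega_j,\qquad S=S^\top\succ0,\quad h\in\mathbb R^k .$$

The family studied in [1] has $k=1$. Taking $k=n(n-1)/2$ covers all irreducible chains and all discount factors. We write $\omega_e$ for the field in (1), and call $e$ *confining* if $\omega_e^\top\nu>0$ on $\partial B$.

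Let $\beta(\theta)\in\mathbb R^{m\times k}$ have columns $\beta_j=\nabla V^\top\Omega_jV$. A *gain* is a smooth field $K(\theta,z)$ of symmetric $m\times m$ matrices on $B\times\mathbb R^k$, with $0\prec K\preceq I$, that is a multiple of $I$ when $\theta\in\partial B$. The associated *lift* of (1) is

$$\dot\theta=-K(\theta,z)\,\omega_e(\theta),\qquad \dot z=\beta(\theta)^\top\dot\theta . \tag{2}$$

For confining $e$, its solutions exist and remain in $B\times\mathbb R^k$ for all $t\ge0$. We write $x=(\theta,z)$ and

$$L:=\begin{bmatrix}I\\ \beta^\top\end{bmatrix},\qquad DF:=L^\top\nabla F=\nabla_\theta F+\beta\,\nabla_zF,$$

so that $\dot F=-DF^\top K\omega_e$ along (2).

**Proposition 2.1:** Every gain has the following properties.

1) System (2) is the TD dynamics of $\widetilde V(\theta,z):=V(\theta)$, with gradients taken in the Riemannian metric

$$d\theta^\top K^{-1}d\theta+\|dz-\beta^\top d\theta\|^2. \tag{3}$$

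2) System (2) is the sub-Riemannian gradient flow $\dot x=-LKL^\top\nabla\mathcal E_e$ of

$$\mathcal E_e(\theta,z):=\tfrac12V^\top SV-V^\top AV^*+h^\top z .$$

3) There are an open set $U$ in a Euclidean space, a smooth submersion $\pi:U\to\operatorname{int}B$, and an embedded copy $\mathcal M\subset U$ of $\operatorname{int}B\times\mathbb R^k$ on which $\pi(\theta,z)=\theta$, with the following property. In every environment, the ordinary Euclidean TD field of $V\circ\pi$ is tangent to $\mathcal M$ and coincides there with (2).

*Proof:* In the metric (3), the gradient of a function $u(\theta)$ is $LK\nabla u$. This gives the first claim. The second follows from $D\mathcal E_e=\omega_e$.

For the third we use Nash's theorem, as is done for mirror descent in [10]. Embed $\operatorname{int}B\times\mathbb R^k$, with the metric (3), isometrically onto a submanifold $\mathcal M$ (Lemma 5.3). Let $\pi$ be the normal retraction of a tubular neighborhood $U$ onto $\mathcal M$, followed by the projection to $\theta$. At points of $\mathcal M$, the Euclidean gradient of $u\circ\pi$ equals its intrinsic gradient. ■

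Proposition 2.1 does not imply convergence. When $h\ne0$, the potential is unbounded below, and a cycle in $\theta$ can lift to a spiral that descends forever. The difficulty is to choose one gain that prevents this.

We also consider the sampled algorithm. Let $(y_t)$ be a finite irreducible Markov chain, and let $g(\theta,y)$ be smooth in $\theta$ with stationary mean $-\omega_e(\theta)$. For TD(0), $y_t=(s_t,s_{t+1})$ and

$$g(\theta,(s,s'))=\big(r(s,s')+\gamma V_{s'}(\theta)-V_s(\theta)\big)\nabla V_s(\theta).$$

For positive nonincreasing step sizes with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$, set

$$\begin{aligned}\theta_{t+1}&=\operatorname{Proj}_B\big(\theta_t+\alpha_tK(x_t)g(\theta_t,y_t)\big),\\ z_{t+1}&=z_t+\beta(\theta_t)^\top(\theta_{t+1}-\theta_t).\end{aligned} \tag{4}$$

Our main result is the following.

**Theorem 2.2:** Under the assumptions above, there exist a gain $K$, depending only on $V$, $B$ and $\Omega_1,\dots,\Omega_k$, and an open set $\mathcal G$ of confining environments such that:

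1) For every $A$, Lebesgue-almost every $V^*$ for which $(A,V^*)$ is confining satisfies $(A,V^*)\in\mathcal G$.

2) For every $e\in\mathcal G$, every solution of (2) converges to a point $(\theta_\infty,z_\infty)$ with $\omega_e(\theta_\infty)=0$.

3) For every $e\in\mathcal G$ and every initial point, the iterates (4) converge almost surely to such a point.

The proof occupies the next two sections. We begin with the linearization at a fixed point.

## III. Linearized Case

For a symmetric matrix $M$, multiplication by a positive definite matrix cannot change the signs of the eigenvalues. We show that a nonzero skew-symmetric part, however small, changes this. For related questions on spectra under congruence, see [11].

**Proposition 3.1:** Let $M\in\mathbb R^{m\times m}$ be invertible and not symmetric, and suppose that $x^\top Mx>0$ for some $x$. Then there is $K=K^\top\succ0$ such that $KM$ has distinct real eigenvalues, of which $m-1$ are positive and the remaining one has the sign of $\det M$.

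We deduce this from a lemma, which is valid for all $m\ge2$.

**Lemma 3.2:** Under the same hypotheses, there is an invertible $C$ such that the first $m-1$ leading principal minors of $C^\top MC$ are positive.

*Proof:* We use induction on $m$. For $m=2$, take $x$ as the first column of $C$. Let $m\ge3$, and let $M_s$ and $M_a\neq0$ be the symmetric and skew-symmetric parts of $M$. The determinant of the bilinear form $M$ on a pair $(x,u)$ is

$$d(x,u)=(x^\top M_sx)(u^\top M_su)-(u^\top M_sx)^2+(u^\top M_ax)^2 .$$

We claim that some pair satisfies

$$x^\top M_sx>0,\qquad d(x,u)>0. \tag{5}$$

If $M_s\succeq0$, a generic pair does, by the Cauchy–Schwarz inequality. Otherwise $M_s$ is indefinite, and

$$\mathcal N=\{v: v^\top M_sv=0,\ M_sv\ne0\}$$

is a nonempty hypersurface. If some $v\in\mathcal N$ and some $u$ satisfy $u^\top M_sv=0\neq u^\top M_av$, then $d(v,u)>0$. In this case (5) holds for $x=v+\varepsilon M_sv$ with small $\varepsilon>0$.

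If there is no such pair, then $M_av$ is a multiple of $M_sv$ for every $v\in\mathcal N$. Every such $v$ is then an eigenvector of $M^{-1}M^\top$. Finitely many eigenspaces thus cover a hypersurface, so $\operatorname{rank}(M^\top-\kappa M)\le1$ for some real $\kappa$. The value $\kappa=1$ would force $M_a=0$, and $\kappa=-1$ would force $M_s$ to be semidefinite. For any other $\kappa$, the identity

$$(1-\kappa^2)M=(M^\top-\kappa M)^\top+\kappa(M^\top-\kappa M)$$

gives $\operatorname{rank}M\le2$. Each case is impossible, so the claim holds.

Condition (5) is open in $x$. The form $M_a$ vanishes on the hyperplane $E=(M_sx)^\perp$ only if $M_a$ has rank two and $M_sx\in\operatorname{range}M_a$. If this happened for an open set of $x$, then $M$ would have rank at most two. We can therefore choose $x$ satisfying (5) with $M_a|_E\ne0$.

On $E$, the Schur complement of $x$ is the invertible form

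$$M'(u,v)=u^\top Mv+\frac{(u^\top M_ax)(v^\top M_ax)}{x^\top M_sx}.$$

It is not symmetric, and it has a positive direction by (5). Apply the induction hypothesis to $M'$, and place $x$ in front of the resulting basis. The leading minors of $M$ are then $x^\top Mx$ and its products with the leading minors of $M'$. ■

*Proof of Proposition 3.1:* We use the scaling of Fisher and Fuller [12]. Let $d_1,\dots,d_m$ be the leading minors of $C^\top MC$, let $d_0=1$, and put

$$K=C\operatorname{diag}(1,\varepsilon,\dots,\varepsilon^{m-1})C^\top .$$

The $j$th elementary symmetric function of the eigenvalues of $KM$ is $\varepsilon^{j(j-1)/2}(d_j+O(\varepsilon))$. Substitute $\varepsilon^{j-1}u$ into the characteristic polynomial and divide by the lowest power of $\varepsilon$. As $\varepsilon\to0$, the result tends to $\pm u^{m-j}(d_{j-1}u-d_j)$. Hence, for small $\varepsilon>0$, the eigenvalues are real and equal to $\varepsilon^{j-1}(d_j/d_{j-1}+o(1))$ for $j=1,\dots,m$. ■

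## IV. Nonlinear Case

Fix a confining environment $e$. Write $\omega=\omega_e$, and let $Z\subset\operatorname{int}B$ be its set of zeros. The skew-symmetric part of the Jacobian $\nabla\omega$ is

$$\Sigma(\theta)=\tfrac12\nabla V^\top(A-A^\top)\nabla V,$$

which does not depend on $V^*$. We call a vector field $H$ *neutral* if $\omega^\top H=0$. We call a curve $c$ *descending* if $\omega(c)^\top\dot c<0$.

### A. Lie Brackets and the Absence of Barriers

We say that $e$ is *regular* if $\nabla\omega$ is invertible on $Z$, so that $Z$ is finite, and one of the following holds:

- $\Sigma\equiv0$;
- $\Sigma\ne0$ at each point of $Z$, and the iterated Lie brackets of neutral fields span $\mathbb R^m$ at each point of $\operatorname{int}B\setminus Z$.

**Lemma 4.1:** For every $A$, almost every confining $V^*$ gives a regular environment.

*Proof:* By (A1), the derivative of $\omega$ with respect to $V^*$ is onto. Parametric transversality shows that all zeros are nondegenerate for almost every $V^*$. This settles the case $\Sigma\equiv0$.

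Otherwise, let $\Delta\subset\operatorname{int}B$ be the set where the rank of $\Sigma$ is below its maximum. It is the zero set of a nonzero analytic function $u$. It is therefore covered by countably many connected analytic hypersurfaces $\Delta_i$, namely the components of the sets $\{\partial^\alpha u=0,\ \nabla\partial^\alpha u\ne0\}$. These do not depend on $V^*$. Since $\dim\Delta_i<m$, transversality on each $\Delta_i$ gives $Z\cap\Delta=\emptyset$ for almost every $V^*$.

Suppose that the bracket condition fails at some point outside $Z$. Apply Lemma 5.1 to the analytic neutral fields $\omega_i\partial_j-\omega_j\partial_i$. We obtain a hypersurface $\mathcal H$ with tangent spaces $\omega^\perp$. The one-form $\omega^\top d\theta$ pulls back to zero on $\mathcal H$, and so does its exterior derivative. Thus the bilinear form $\Sigma$ vanishes on the tangent spaces of $\mathcal H$. There are two cases.

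*Case 1: $\mathcal H\subset\Delta$.* By Baire's theorem, an open piece of $\mathcal H$ lies in some $\Delta_i$. By analyticity, $\omega$ is then orthogonal to all of $\Delta_i$. Fix a point of $\Delta_i$ and a tangent vector $a\neq0$ there. At this point,

$$(\nabla V a)^\top A(V-V^*)=0 .$$

By (A1), this places $V^*$ in one of countably many affine hyperplanes.

*Case 2: $\mathcal H\not\subset\Delta$.* A nonzero skew form that vanishes on a hyperplane has rank two, and its kernel lies in that hyperplane. Hence $\Sigma$ has constant rank two outside $\Delta$. Since $m\ge3$, we can cover the complement of $\Delta$ by countably many open sets, each carrying a nowhere vanishing smooth field $\xi\in\ker\Sigma$ that is independent of $V^*$. These fields are tangent to $\mathcal H$. Consequently, the two functions

$$\begin{aligned}f&:=\omega^\top\xi=(\xi V)^\top A(V-V^*),\\ \xi f&=(\xi^2V)^\top A(V-V^*)+(\xi V)^\top A\,(\xi V)\end{aligned}$$

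vanish on a piece of $\mathcal H$, where $\xi$ acts as a derivation.

The last term is strictly positive. At any common zero of $f$ and $\xi f$, the vectors $\xi V$ and $\xi^2V$ must therefore be linearly independent. The derivative of $(f,\xi f)$ with respect to $V^*$ then has rank two there. For almost every $V^*$, the common zero set thus has codimension two and contains no hypersurface. ■

The next lemma is an approximate, compactly supported version of the theorem in [7]. We include the short argument.

**Lemma 4.2:** Let $e$ be regular with $\Sigma\not\equiv0$.

1) Let $O\subset\operatorname{int}B\setminus Z$ be open. The time-one map of any smooth field compactly supported in $O$ is a uniform limit of time-one maps of smooth time-dependent neutral fields compactly supported in $O\times(0,1)$.

2) Any point of $\operatorname{int}B\setminus Z$ can be joined to any other by a piecewise smooth descending curve in this set.

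*Proof:* Consider the uniform closure of the finite compositions of flows of neutral fields compactly supported in $O$. This closure is stable under composition. By the product formulas for the flows of $X+Y$ and $[X,Y]$, the fields compactly supported in $O$ whose flows lie in it form a Lie algebra.

The Lie algebra generated by the compactly supported neutral fields is stable under multiplication by smooth functions. This follows by induction from $a[X,Y]=[X,aY]-(Xa)Y$. By the bracket condition and a partition of unity, it contains every field compactly supported in $O$. Finally, a finite composition of neutral flows is the time-one map of a field of the required form. This proves 1).

For 2), let $p$ be the initial point and $q$ the target. For small $\varepsilon>0$, the straight segment to $q$ from any point in a small neighborhood $W$ of $q+\varepsilon\omega(q)$ is descending. Since $\operatorname{int}B\setminus Z$ is connected, part 1) gives a time-dependent neutral field that carries $p$ into $W$. Subtracting a small positive multiple of $\omega$ makes this trajectory descending and keeps its endpoint in $W$. ■

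For a gradient field, part 2) is false, because a descending curve cannot climb the potential. Irreversibility thus removes the barriers that every preconditioned gradient flow has to respect.

### B. A Trapping Region

We next connect all fixed points by a single attracting arc.

**Lemma 4.3:** Let $e$ be regular with $\Sigma\not\equiv0$. There exist a smooth symmetric $K_0(\theta)\succ0$ equal to $I$ near $\partial B$, a smooth function $\Lambda_0$ on $B$, and compact sets $N,N^+\subset\operatorname{int}B$ such that:

1) $Z\subset\operatorname{int}N$ and $N\subset\operatorname{int}N^+$;

2) some diffeomorphism $\operatorname{int}B\to\mathbb R^m$ maps both sets to convex sets;

3) both sets are forward invariant under $Y:=-K_0\omega$;

4) $\nabla\Lambda_0=0$ on $Z$, and $\nabla\Lambda_0^\top Y\le-\|\omega\|^2$ on $N^+$.

*Proof:* At $p\in Z$, the matrix $\nabla\omega(p)$ is invertible and not symmetric. By (A1) and (A2), its first diagonal entry is $(\partial_1V)^\top A\,\partial_1V>0$. Proposition 3.1 gives a matrix $K_p$ for which $p$ is a sink of $Y_p:=-K_p\omega$ if $\det\nabla\omega(p)>0$, and a saddle with one unstable direction otherwise.

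Since $e$ is confining, the signs of these determinants sum to one by the Poincaré–Hopf theorem. We therefore have sinks $p_0,\dots,p_r$ and saddles $q_1,\dots,q_r$, for some $r\geq0$.

Through each saddle, take a short piece of its unstable manifold. Through each sink, take a short piece of its one-dimensional strong stable manifold, which exists because the eigenvalues are real and distinct. These pieces are smooth curves. Away from the zeros, they are descending when traversed along the corresponding flows.

By Lemma 4.2, we can join the two ends of the piece at $q_i$, by descending curves, to ends of the pieces at $p_{i-1}$ and $p_i$. We use each end at most once. Being descending is an open convex condition on the velocity, so we can round the corners. Since $m\ge3$, a $C^1$-small perturbation away from $Z$ removes all self-intersections. We obtain a smooth embedded arc $\Gamma\subset\operatorname{int}B$ through

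$$p_0,\ q_1,\ p_1,\ \dots,\ q_r,\ p_r .$$

The tangential component of $\omega$ on $\Gamma$ vanishes only on $Z$. At both ends of $\Gamma$, the descending direction points into the arc.

Choose tubular coordinates $(s,v)\in\mathbb R\times\mathbb R^{m-1}$ in which $\Gamma=[s_-,s_+]\times\{0\}$. At each $p\in Z$, the normal part of the linearization of $Y_p$ is Hurwitz. Choose an inner product on the normal bundle that is a Lyapunov inner product at each of these points, and take the coordinates $v$ from an orthonormal frame. The normal linearizations then have negative definite symmetric parts.

Near the part of $\Gamma$ away from $Z$, consider the field $Y'=(-\omega^\top\partial_s|_{v=0},\,-v)$. It satisfies $\omega^\top Y'<0$ for small $v$. In the original coordinates, it equals $-K'\omega$ for

$$K'=\frac{Y'Y'^\top}{-\omega^\top Y'}+I-\frac{\omega\omega^\top}{\|\omega\|^2}\succ0 .$$

Use a partition of unity to combine $K_p$ near each $p$, the field $K'$ near the rest of $\Gamma$, and $I$ away from $\Gamma$. The resulting $K_0$ gives

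$$Y=\big(a(s)+O(\|v\|),\ Q(s)v+O(\|v\|^2)\big),\qquad Q+Q^\top\prec0 .$$

Here $a$ vanishes exactly on $Z$ and points inward near $s_\pm$. For small $\varepsilon>0$, and then small $\rho>0$, the sets

$$N=[s_-+\varepsilon,s_+-\varepsilon]\times\{\|v\|\le\rho\},\qquad N^+=[s_-,s_+]\times\{\|v\|\le2\rho\}$$

satisfy 1) and 3). Lemma 5.2 gives 2).

On $N^+$, the derivative of $-\int^s a+C\|v\|^2$ along $Y$ is at most

$$-a^2+C_1|a|\,\|v\|-cC\|v\|^2,$$

where $c,C_1>0$ do not depend on $C$. For large $C$, this is at most $-\frac12(a^2+\|v\|^2)$. Since $\|\omega\|=O(\|Y\|)=O(|a|+\|v\|)$, a multiple of this function, extended smoothly to $B$, satisfies 4). ■

### C. A Bounded Potential

Outside $N^+$, the field $Y$ may still have cycles or chaotic invariant sets. We remove these by a periodic gain, using $\mathcal E_e$ as its clock. Let $C_b^\infty$ denote the smooth functions on $B\times\mathbb R^k$ that are bounded together with each of their derivatives.

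**Proposition 4.4:** Every regular environment $e$ has an open neighborhood $\mathcal U_e$ and a gain $K_e\in C_b^\infty$ with the following property. Each $e'\in\mathcal U_e$ is confining, has only nondegenerate fixed points, and admits $\Lambda\in C_b^\infty$ such that

$$D\Lambda^\top K_e\,\omega_{e'}\ge\|\omega_{e'}\|^2\ \text{ everywhere},\qquad D\Lambda^\top\nu\ge1\ \text{ for }\theta\in\partial B. \tag{6}$$

*Proof:* We construct functions of $(\theta,\tau)\in B\times(\mathbb R/T\mathbb Z)$ and then substitute $\tau=-\mathcal E_e(\theta,z)$. The resulting functions belong to $C_b^\infty$, and $D$ acts on them as $\nabla_\theta-\omega\,\partial_\tau$.

We first prove (6) for $e'=e$. If $\Sigma\equiv0$, then $\omega=\nabla u$ on $B$, and we take $K_e=I$ and let $\Lambda$ be a large multiple of $u$. In Steps 1–3 we assume $\Sigma\not\equiv0$ and use Lemma 4.3.

*Step 1: the gain.* Put $q=\omega^\top K_0\omega$, and choose constants with $0<q_-\le q\le q_+$ on $B\setminus\operatorname{int}N$. Let $B'\subset\operatorname{int}B$ be the compact image of $B$ under the flow of $Y$ at time $1/q_+$.

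Set $O=\operatorname{int}B\setminus N$. In the coordinates of Lemma 4.3, part 2), contract radially toward a point of $\operatorname{int}N$, cutting the field off near $N$ and near infinity. This gives a field compactly supported in $O$ whose time-one map sends $B'$ into $\operatorname{int}N^+$. By Lemma 4.2, some neutral field $H(\theta,u)$, compactly supported in $O\times(0,1)$, has a time-one map $\Phi$ with

$$\Phi(B')\subset\operatorname{int}N^+ .$$

For $0<\delta<1$ and $T\geq2$, let $H_\delta(\theta,\tau)=\delta^{-1}H(\theta,\tau/\delta)$ for $0\le\tau\le T$, and extend it periodically. Define

$$K_e=(I-H_\delta\,\omega^\top)\,K_0\,(I-H_\delta\,\omega^\top)^\top .$$

Since $\omega^\top H_\delta=0$, the outer factors are invertible, so $K_e\succ0$. The lifted dynamics in the environment $e$ becomes

$$\dot\theta=Y+qH_\delta,\qquad\dot\tau=q. \tag{7}$$

*Step 2: every trajectory enters $N$.* Suppose that a solution of (7) stays outside $N$ while $\tau$ increases by $3T$. It then passes successively through three phases: a waiting phase of $\tau$-length $T-\delta$ on which $H_\delta=0$, a phase of length $\delta$, and a second waiting phase.

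The first phase lasts for a time of at least $1/q_+$, so it ends in $B'$. During the second phase, after rescaling $\tau$ to $u\in[0,1]$,

$$\frac{d\theta}{du}=H(\theta,u)+\delta\,\frac{Y}{q}.$$

By Grönwall's inequality, this phase ends within $O(\delta)$ of $\Phi(B')$. We fix $\delta$ so small that it ends in $N^+$.

The third phase lasts for a time of at least $(T-\delta)/q_+$. By Lemma 4.3, part 4), the time that a trajectory of $Y$ can spend in $N^+\setminus N$ is bounded. Fixing $T$ large gives a contradiction.

Thus every solution enters $N$ by time $t_*=3T/q_-$. It remains there, because $H_\delta=0$ on $N$.

*Step 3: the potential.* Choose a smooth function $\varrho(\theta)$ that vanishes on $N$ and is positive elsewhere. Let $\theta(t)$ follow (7) from the initial point $(\theta,\tau)$, and define

$$\Lambda_1(\theta,\tau)=\int_0^{t_*}\varrho(\theta(t))\,dt .$$

This function is smooth and vanishes for $\theta\in N$. By Step 2, $\dot\Lambda_1=-\varrho$.

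On a neighborhood of $N$ we have $H_\delta=0$, and hence $\dot\Lambda_0\le-\|\omega\|^2$. Outside that neighborhood, $\varrho$ is bounded away from zero. For large $C$, the derivative of $\Lambda_0+C\Lambda_1$ is therefore at most $-\|\omega\|^2$ everywhere.

In a thin collar of $\partial B$ we have $\dot\theta=-\omega$, and the distance to $\partial B$ increases. We add a nonincreasing function of this distance that is supported in the collar and sufficiently steep at $\partial B$. The sum $\Lambda$ satisfies both inequalities in (6). Finally, we multiply $K_e$ by a constant $c\in(0,1]$ to ensure $K_e\preceq I$, and divide $\Lambda$ by $c$.

*Step 4: nearby environments.* In both cases, $K_e$ and $\Lambda$ are independent of $\tau$ near $Z$, and $\nabla\Lambda=0$ on $Z$.

An environment $e'$ close to $e$ is confining. The field $\omega'=\omega_{e'}$ has one nondegenerate zero $p'$ near each $p\in Z$ and no others. Take fixed cutoffs $\kappa_p$, equal to one near $p$ and with small disjoint supports, and put

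$$\Lambda'=\Lambda-\sum_{p\in Z}\kappa_p(\theta)\,\nabla\Lambda(p')^\top(\theta-p'),\qquad F'=2D\Lambda'^\top K_e\,\omega'-\|\omega'\|^2 .$$

As $e'\to e$, the function $F'$ converges in $C^2$, on the compact space $B\times(\mathbb R/T\mathbb Z)$, to a function $F\ge\|\omega\|^2$ that vanishes on $Z$. In particular, $F$ has a positive definite Hessian in $\theta$ at each $p\in Z$.

For $e'$ close to $e$, it follows that $F'$ is convex on a fixed ball around each $p$. Its value and gradient vanish at $p'$, so $F'\ge0$ on that ball. Outside these balls, $F'>0$ by continuity. Hence $2\Lambda'$ satisfies (6). ■

### D. Proof of Theorem 2.2

Let $\mathcal G$ be the union of the sets $\mathcal U_e$ over all regular $e$. Part 1) follows from Lemma 4.1.

By the Lindelöf property, countably many of these sets cover $\mathcal G$. List their gains as $K^{(1)},K^{(2)},\dots$, repeating each infinitely often. Set $R_1=1$ and $R_{j+1}=R_j+j+1$, and define

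$$K=K^{(j)}\quad\text{on the shell}\quad R_j\le\|z\|\le R_j+j .$$

Elsewhere, interpolate by smooth convex combinations. The result is a gain that does not depend on the environment.

Now fix any $e\in\mathcal G$, and again write $\omega$ and $Z$ for its field and its zeros. There are a listed gain $\bar K$ and a function $\Lambda$ that satisfy (6) for this environment. Call a shell *good* if it was assigned $\bar K$. There are good shells of arbitrarily large radius and thickness.

Since $Z$ is finite, we can choose a smooth $\chi:B\to\mathbb R^k$ with $\nabla\chi_i=\beta_i$ on $Z$. Put $\tilde z=z-\chi(\theta)$. The zeros are nondegenerate, so $\operatorname{dist}(\theta,Z)=O(\|\omega\|)$, and therefore

$$\|D\tilde z_i\|=\|\beta_i-\nabla\chi_i\|\le C\|\omega\|. \tag{8}$$

*Proof of part 2).* During any stay in a good shell, (6) gives

$$\int\|\omega\|^2dt\le\sup\Lambda-\inf\Lambda .$$

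By (8), $|\frac{d}{dt}\tilde z_i|\le C\|\omega\|^2$. The displacement of $z$ during such a stay is thus bounded by a constant that is independent of the shell. A sufficiently thick good shell cannot be crossed, so $z(t)$ is bounded.

Along the solution, it follows that $\mathcal E_e$ is bounded and that $K\succeq cI$ for some $c>0$. The identity $\dot{\mathcal E}_e=-\omega^\top K\omega$ then gives $\int_0^\infty\|\omega\|^2dt<\infty$. Since $\dot\theta$ is bounded, $\omega(\theta(t))\to0$. As $Z$ is finite, $\theta(t)$ converges to one of its points. By (8), $\tilde z$ converges, and hence so does $z$.

*Proof of part 3).* Put $\epsilon_t=g(\theta_t,y_t)+\omega(\theta_t)$. The projection in (4) subtracts a vector $\lambda_t\nu(\theta_{t+1})$, where $0\le\lambda_t=O(\alpha_t)$ and $\lambda_t=0$ unless $\theta_{t+1}\in\partial B$. For any $F$ with bounded first and second derivatives, Taylor's formula gives

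$$\begin{aligned}F(x_{t+1})-F(x_t)={}&-\alpha_t(DF^\top K\omega)(x_t)-\lambda_t(DF^\top\nu)(x_{t+1})\\&+\alpha_t(K\,DF)(x_t)^\top\epsilon_t+O(\alpha_t^2).\end{aligned} \tag{9}$$

Apply Lemma 5.4 to the bounded Lipschitz fields $\bar KD\Lambda$ and $\bar KD\tilde z_i$. For $F=\Lambda$ and $F=\tilde z_i$, the sum of the second line of (9) over any stay in a good shell is then bounded by one almost surely finite random constant.

Taking $F=\Lambda$ and using (6), we obtain a bound on $\sum(\alpha_t\|\omega(\theta_t)\|^2+\lambda_t)$ that is uniform over these stays. Taking $F=\tilde z_i$ and using (8), we obtain a uniform bound on the displacement of $z$. The individual steps are bounded, so sufficiently thick good shells are never crossed. Thus $(z_t)$ is almost surely bounded.

Next, apply Lemma 5.4 to $KD\mathcal E_e$ and $KD\tilde z_i$, multiplied by each member of a countable exhausting family of cutoffs in $z$. For $F=\mathcal E_e$ and $F=\tilde z_i$, the second line of (9) then forms an almost surely convergent series. Since $D\mathcal E_e=\omega$ and $e$ is confining, the choice $F=\mathcal E_e$ yields

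$$\sum_t\big(\alpha_t\|\omega(\theta_t)\|^2+\lambda_t\big)<\infty. \tag{10}$$

The choice $F=\tilde z_i$ now shows that $\tilde z_t$ converges.

Finally, the increments of $\omega(\theta_t)$ are $O(\alpha_t)$, and $\sum\alpha_t=\infty$. Each time at which $\|\omega\|\ge2\varepsilon$ therefore begins an interval on which $\|\omega\|\ge\varepsilon$ and whose step sizes sum to at least a fixed multiple of $\varepsilon$. By (10), this cannot happen at arbitrarily late times. Hence $\omega(\theta_t)\to0$. Since $Z$ is finite and the steps tend to zero, $\theta_t$ converges, and so does $z_t$. ■

### E. Examples and Consequences

**Example 4.5:** Consider four states $s\in\{0,1,2,3\}$ on a cycle, where the chain stays or advances with probability $1/2$ each. Let $V^*_s=(-1)^s$ and

$$V_s(\theta)=\theta_1+\theta_2\cos\tfrac{\pi s}2+\theta_3\sin\tfrac{\pi s}2+(-1)^s(\theta_2^2+\theta_3^2).$$

With $w=\theta_2+i\theta_3$, the dynamics (1) reads

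$$\dot\theta_1=-(1-\gamma)\theta_1,\qquad\dot w=-\Big(\frac{2-\gamma+i\gamma}{4}+2(|w|^2-1)\Big)w .$$

The only fixed point is the origin. Every trajectory with $w(0)\ne0$ approaches a hyperbolic attracting cycle, which persists for all nearby rewards.

Assumptions (A1) and (A2) hold, and these environments are confining on a large ball. By Theorem 2.2, one additional parameter makes every trajectory converge, for almost every nearby reward.

The theorem also applies to standard networks, whose Jacobians need not have full rank.

**Corollary 4.6:** Let $U(\theta)\in\mathbb R^n$, with $n\geq2$ and $m\ge3$, be the outputs of a feedforward network with tanh hidden layers and a linear output layer. Fix $\eta>0$ and $\bar R>0$, and consider TD with weight decay toward an anchor $\theta^\circ$:

$$\omega=\nabla U^\top A(U-V^*)+\eta(\theta-\theta^\circ).$$

There are a set $B$ and a gain $K$, with $k=n(n-1)/2$, for which the convergence statements of Theorem 2.2 hold for every irreducible chain, every discount factor, and almost every $(V^*,\theta^\circ)$ of norm at most $\bar R$.

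*Proof:* Use the approximator $V=(U,\theta)$, the matrix $\operatorname{diag}(A,\eta I)$, and the target $(V^*,\theta^\circ)$. Then (A1) holds, and any output weight gives (A2). It remains to find a set $B$ that is confining for all these environments.

Group the parameters into layers $\theta^1,\dots,\theta^\ell$, starting from the output, and group $\omega$ accordingly. Since $U$ is linear in $\theta^1$, the activations are bounded, $U^\top AU\geq0$, and $\|A\|\le2$, we have

$$(\theta^1)^\top\omega^1\ge\eta\|\theta^1\|^2-C\|\theta^1\| .$$

Once $\theta^1,\dots,\theta^{j-1}$ are bounded, so are $U$ and $\partial U/\partial\theta^j$, and the same estimate holds for layer $j$. We can thus choose radii $r_1,\dots,r_\ell$ successively so that, on the product of the corresponding balls, $(\theta^j)^\top\omega^j\ge1$ whenever $\|\theta^j\|\ge r_j/2$.

Put $u_j=\|\theta^j\|/r_j$ and $B=\{\sum_ju_j^{2p}\le1\}$ for a large integer $p$. On $\partial B$, the quantity $\omega^\top\nu$ is a positive multiple of

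$$\sum_ju_j^{2p-2}\,r_j^{-2}\,(\theta^j)^\top\omega^j .$$

The term with the largest $u_j$ is at least $1/(\ell\max_jr_j^2)$, whereas the negative terms are $O(4^{-p})$. Hence $B$ is confining for large $p$. ■

**Remark 4.7:** Assumption (A2) cannot simply be dropped. Delete $\theta_1$ from Example 4.5 and take two independent copies, so that $m=4$. At the unique fixed point $p$, the symmetric part of $\nabla\omega$ is negative definite, and this remains true for nearby rewards. Suppose that a nonconstant solution of (2) converged, with $K\to K_\infty$ along it. Then $(\theta-p)^\top K_\infty^{-1}(\theta-p)$ would eventually increase, which is impossible.

## V. Summary & Conclusion

We studied analytic approximators with $m\ge3$ parameters that satisfy (A1) and (A2). Each has a fixed overparameterization under which TD is an exact sub-Riemannian gradient flow. This flow, and its projected sampled version, converge for every level of irreversibility and almost every confining reward. In this setting, persistent oscillation can always be removed without enlarging or shrinking the function class.

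The result has several limits. It makes no convergence claim for the original parameterization, where Example 4.5 shows that such a claim is false. The gain is obtained by an enumeration, so we have neither a rate nor a practical implementation. When nothing is known about the chain, the number of additional parameters is quadratic in $n$. The Euclidean realization in Proposition 2.1 concerns the mean dynamics initialized on $\mathcal M$. Finally, the limiting fixed point need not have the smallest value error. Finding explicit, low-dimensional lifts for particular architectures remains open.

## Appendix

We use three classical results from geometry.

**Lemma 5.1 (Nagano [13]):** Let $\mathfrak g$ be a Lie algebra of analytic vector fields on an analytic manifold. Through each point there passes an immersed analytic submanifold whose tangent space at each of its points $p$ is $\{X(p):X\in\mathfrak g\}$.

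**Lemma 5.2 (Disc theorem [14]):** Let $C\subset\mathbb R^m$ be compact and convex. Let $\iota$ be a smooth embedding of a neighborhood of $C$ into a manifold $M$ diffeomorphic to $\mathbb R^m$. Then some diffeomorphism $\mathbb R^m\to M$ agrees with $\iota$ on $C$.

**Lemma 5.3 (Nash [15]):** Every smooth Riemannian manifold, compact or not, has a smooth isometric embedding into a Euclidean space.

The last lemma is the usual Poisson equation estimate for Markovian noise; see [16].

**Lemma 5.4:** Let $x_t$ follow (4), and put $\epsilon_t=g(\theta_t,y_t)+\omega_e(\theta_t)$. For every bounded Lipschitz map $\Xi:B\times\mathbb R^k\to\mathbb R^m$, the series $\sum_t\alpha_t\,\Xi(x_t)^\top\epsilon_t$ converges almost surely.

*Proof:* Let $\Pi$ be the transition matrix of $(y_t)$. Since $g+\omega_e$ has stationary mean zero, the equation $u-\Pi u=g+\omega_e$ has a solution that is smooth in $\theta$. With $v_t=(\Pi u)(\theta_t,y_{t-1})$, we have

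$$\epsilon_t=\big(u(\theta_t,y_t)-v_t\big)+(v_t-v_{t+1})+O(\alpha_t).$$

The first term is a bounded martingale difference, and $x_t$ is determined by $y_0,\dots,y_{t-1}$. The contributions of the first and third terms therefore converge, because $\sum\alpha_t^2<\infty$.

Since $K\preceq I$, we have $\|x_{t+1}-x_t\|=O(\alpha_t)$. Hence the sequence $\alpha_t\Xi(x_t)$ has bounded variation and tends to zero. The contribution of the second term then converges by summation by parts. ■
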